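\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{How much must a program tell its pager?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Peserico and Scquizzato showed that once newly computed data stop paying for cold misses, no online paging algorithm is competitive, however large its memory. We ask how much information the program must then supply. We measure it in bits of hints per request, computed from the whole request sequence with no bound on computation. For memory $k$ against an offline optimum with memory $h\le k$, the answer is $(1-o(1))\log_2(1+h/k)$ as $h\to\infty$, uniformly in $k$. With $\log_2(1+h/k)$ bits per request a deterministic algorithm incurs no more faults than the optimum. With $1-O(h^{-1/4})$ times as many, not even a randomized algorithm has a finite competitive ratio.

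The program need not know the size of the memory. For $0<x<1$, at any rate above $\log_2(1+x)$, a single string of discard hints gives LRU the ratio $\frac{xk}{xk-h+1}$ for all sufficiently large $k$ and all $h<xk+1$ at once: the Sleator-Tarjan bound with memory $xk$. Below the threshold, we determine the optimal number of extra faults per request at every hint rate, in the limit $k\to\infty$, $h/k\to x>0$. For randomized algorithms without hints, against an oblivious adversary, it is $1-(1-e^{-x})/x$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This work measures the help that an online paging algorithm needs from the program when the first access to a newly computed page is free. Peserico and Scquizzato~\cite{PS} proved that in this \emph{zero-in} model extra memory alone never yields a competitive algorithm. We show that extra memory does reduce the amount of help required, and we find the rate of exchange. Section~\ref{sec:paging} reviews zero-in paging and earlier work on advice, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:enough} and~\ref{sec:few} show that, for memory $k$ against a large offline memory $h$, the best competitive ratio drops from infinity to $1$ at about $\log_2(1+h/k)$ bits of hints per request. Section~\ref{sec:oblivious} shows that, for large memories, a finite ratio can be had at essentially the same rate with hints that do not depend on the memory size, and with LRU as the underlying policy. Section~\ref{sec:below} obtains the whole trade-off between hints and faults for large memories of comparable size. It yields the corresponding Full-Cost competitive ratios, including that of randomized algorithms without hints against an oblivious adversary. Section~\ref{sec:end} summarizes the results and their limits.

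\section{Paging and advice}
\label{sec:paging}
A paging algorithm with memory $k$ services requests $\sigma=p_1,\dots,p_n$ by holding sets $M_0=\emptyset,M_1,\dots,M_n$ of at most $k$ pages, with $p_t\in M_t$. In the model of Sleator and Tarjan~\cite{ST} (\emph{ST paging}) every page brought into memory costs $1$. An online algorithm has $(h,k)$-competitive ratio $\rho$ if its expected cost is at most a constant plus $\rho$ times the cost of the offline optimum OPT with memory $h\le k$. In ST paging LRU has ratio $\frac{k}{k-h+1}$.

In zero-in paging~\cite{PS} each page of a given set $Z$ is brought in for free the first time. A beam search, in which each generation of new pages reuses a few unpredictable pages of the previous one, then makes every online algorithm uncompetitive. Under the Full-Cost analysis of Torng~\cite{Torng}, where a non-fault request costs $\epsilon$, the ratio becomes finite. Its optimal value is $1+\frac{1-\epsilon}{\epsilon}\frac{h-1}{k}$ for deterministic algorithms and against adaptive adversaries; against oblivious adversaries~\cite{PS} determines it up to a constant factor. That paper suggests that assistance from programmers and compilers may be indispensable, but does not consider its quantity.

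Advice complexity~\cite{DKP,EFKR,BKKKM} is the standard way of quantifying such assistance. For ST paging with $h=k$, one bit per request suffices for optimality and is asymptotically necessary for large $k$~\cite{DKP,BKKKM}. Linearly many bits are needed to beat the randomized ratio $H_k$~\cite{Mikkelsen}, and one-bit predictions that may be wrong are studied in~\cite{succinct}. Eviction hints from the compiler have also been studied experimentally~\cite{evictme,pacman}. We know of no earlier tight bound on advice for paging with $h<k$, and of no earlier result on advice for zero-in paging. Our bounds on the \emph{difference} between online and offline cost apply to ST paging as well, and extend the one-bit result to all levels of resource augmentation.

In technique, the closest results concern describing a small superset of an unknown set. These include the bounds based on covering designs of Boyar, Favrholdt, Kudahl and Mikkelsen~\cite{AOC}, and the covering of point patterns of Lapidoth, Mal\"ar and Wang~\cite{LMW}. In paging the objects to be covered are intervals of different lengths, and a wrong guess can be abandoned halfway; this changes the answer. We also borrow the conversion of randomness into advice from~\cite{BKKK}, the ageing of pages on a common virtual clock from Young's GreedyDual~\cite{Young}, the idea of a lease from e.g.~\cite{lease}, and exponential tilting and the method of types from information theory~\cite{CT}.

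\section{Hinted zero-in paging}
\label{sec:model}
A \emph{reuse} is a pair $(i,j)$, $i<j$, of consecutive requests to the same page. An algorithm \emph{keeps} it if the page stays in memory from request $i$ to request $j$, and \emph{drops} it otherwise. A set of reuses can be kept with memory $h$ if and only if
\begin{equation}
\label{eqn:feasible}
\text{for every $t$, at most $h-1$ of its reuses $(i,j)$ have $i<t<j$.}
\end{equation}
Let $f^k_{ALG}(\sigma)$ be the number of reuses dropped by ALG with memory $k$. The zero-in cost of ALG is at least $f^k_{ALG}(\sigma)$ plus the number of requested pages outside $Z$. Equality holds if ALG loads pages only when they are requested, as OPT and all our algorithms do. We therefore work with $f$. Our upper bounds then hold for every $Z$. In our lower bounds on competitive ratios $Z$ contains all pages.

We use the tape model of advice~\cite{BKKKM}:

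\begin{definition}
A \emph{hinted} online algorithm may read bits from a tape written with knowledge of all of $\sigma$. It has \emph{hint rate} $r$ if it reads at most $rn+o(n)$ bits on every sequence of $n$ requests. A randomized hinted algorithm is a distribution over deterministic ones that obey a common such bound.
\end{definition}

The adversary is oblivious throughout: $\sigma$ does not depend on the algorithm's random choices. As usual, computation and bookkeeping are free. In particular we may name each page by the index of its first request, so that there are at most $n^n$ sequences of length $n$.

We obtain hints from random procedures that succeed with small but known probability, by a standard argument (cf.~\cite{BKKK}):

\begin{lemma}
\label{lem:cover}
Suppose that a randomized online procedure, given $n$ but no other hints, succeeds (in any specified sense) with probability at least $\pi_n>0$ on each sequence of length $n\ge2$. Then a deterministic online procedure reading $\log_2(1/\pi_n)+O(\log n)$ bits of hints reproduces a successful run on every such sequence.
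\end{lemma}
\begin{proof}
Draw $\lceil(1+n\ln n)/\pi_n\rceil$ independent random seeds. All of them fail on a given sequence with probability less than $n^{-n}$. So some list of this many seeds contains a successful one for every sequence. Fix such a list for each $n$. The hints consist of $n$, in a self-delimiting code, and the index of a successful seed.
\end{proof}

\section{Enough hints}
\label{sec:enough}
Fix $\sigma$ and a set $K$ of reuses. At any moment, call a page \emph{needed} if its latest request begins a reuse in $K$, and \emph{junk} otherwise. For a parameter $z\in[0,1)$, consider a set $S$ of pages, initially empty, that changes in two ways:
\begin{itemize}
\item At request $t$, an \emph{update} removes $p_t$ from $S$ if it is there, and then inserts it with probability $\frac1{1+z}$.
\item Between updates there may be any number of \emph{discards}. Each removes a uniformly random page from a non-empty subset of $S$ in which at most a fraction $z$ of the pages are needed. The subsets may be chosen adaptively.
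\end{itemize}
Every discard risks losing a needed page. However, there can be no more successful discards than insertions of junk, and this bounds the total risk:

\begin{lemma}
\label{lem:blind}
With probability at least $(1+z)^{-n}$, the set $S$ contains all needed pages after every update and every discard.
\end{lemma}
\begin{proof}
Let $\Phi=0$ if the property has already failed. Otherwise let $\Phi=(1-z)^{j}$, where $j$ is the number of junk pages in $S$. Initially $\Phi=1$.

A discard picks junk with probability at least $1-z$, and then divides $\Phi$ by $1-z$. So it does not decrease $\Phi$ in conditional expectation. In an update, the removal of $p_t$ does not increase $j$. If request $t$ begins a reuse in $K$, then $p_t$ is inserted with probability $\frac1{1+z}$, leaving $j$ unchanged. Otherwise the possible insertion multiplies $\Phi$, in expectation, by
\[
\frac{z}{1+z}+\frac{1-z}{1+z}=\frac1{1+z}.
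\]
There are $n$ updates and at most $n$ discards, so at the end $\E\Phi\ge(1+z)^{-n}$. Since $\Phi\le1$, the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:enough}
For all $1\le h\le k$, a deterministic online algorithm with hint rate $\log_2\left(1+\frac{h-1}{k}\right)$ satisfies $f^k_{ALG}(\sigma)\le f^h_{OPT}(\sigma)$ for every $\sigma$.
\end{theorem}
\begin{proof}
Let $K$ be the set of reuses kept by OPT, and $z=\frac{h-1}k$. When request $t$ arrives, if $|S|=k$ and $p_t\notin S$, discard a uniformly random page of $S$. Then perform the update and set $M_t=S\cup\{p_t\}$, which has at most $k$ pages. This procedure is online and does not use $K$.

At a discard, every needed page in $S$ has a reuse $(i,j)\in K$ with $i<t<j$, so by~\eqref{eqn:feasible} there are at most $h-1=zk$ of them. By Lemma~\ref{lem:blind}, all of $K$ is kept with probability at least $(1+z)^{-n}$. Now apply Lemma~\ref{lem:cover}.
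\end{proof}

\section{Too few hints}
\label{sec:few}
One might expect a merely finite competitive ratio to need far fewer hints than ratio $1$. To show that it does not, we use a variant of the beam searches of~\cite{PS} in which a survivor may wait for several generations before it is used.

Fix non-negative integers $m_1,\dots,m_J$ and $b$, and put
\[
a=\sum_{j=1}^J m_j,\qquad w=\sum_{j=1}^J jm_j,\qquad N=\binom ba\cdot\frac{a!}{m_1!\cdots m_J!}\cdot a!,
\]
where we require $1\le a\le b$. A sequence in the family $\mathcal F_\ell$ has $\ell>2J$ \emph{generations} of $b$ requests each. In each generation $u\le\ell-J$, choose disjoint sets of positions $A_{u,1},\dots,A_{u,J}$ with $|A_{u,j}|=m_j$; for other values of $u$ these sets are empty. Generation $v$ begins by requesting again, in any order, the pages requested at the positions in $\bigcup_j A_{v-j,j}$. It is then filled up with requests to new pages.

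Every position is followed up at most once, so the reuses of the sequence are exactly the pairs formed by a chosen position and its follow-up. Different choices therefore give different sequences. Each generation $v$ with $J<v\le\ell-J$ offers $a!$ orders and $N/a!$ choices of sets, so $|\mathcal F_\ell|\ge N^{\ell-2J}$.

\begin{lemma}
\label{lem:offline}
If $w\le h-1$, then $f^h_{OPT}(\sigma)=0$ for every $\sigma\in\mathcal F_\ell$.
\end{lemma}
\begin{proof}
Count the reuses that have begun and not yet ended. Between two generations there are at most $\sum_j jm_j=w$. During the first part of a generation each request ends one reuse and begins at most one, so the count does not increase. During the second part it does not decrease, so it is at most its value at the end of the generation. Hence it never exceeds $w$, and~\eqref{eqn:feasible} holds for the set of all reuses.
\end{proof}

\begin{lemma}
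\label{lem:online}
Let $s>0$, $\theta=e^{-s}$, and
\[
V=(1-\theta)k+\theta\bigl(J(b-a)+w\bigr),\qquad \Gamma=\frac{\ln N-a\ln V}{b}.
\]
For every randomized online algorithm with memory $k$ and hint rate $r$ there is $\sigma\in\mathcal F_\ell$, of length $n=b\ell$, such that, as $\ell\to\infty$,
\[
\E f^k_{ALG}(\sigma)\ge\frac{\Gamma-r\ln2}{s}\,n-o(n).
\]
\end{lemma}
\begin{proof}
Consider first a deterministic algorithm without hints, and the tree of prefixes of $\mathcal F_\ell$. Give an edge weight $\theta$ if its request ends a dropped reuse, and weight $1$ otherwise. The product of the weights along $\sigma$ is $\theta^{f(\sigma)}$, where $f=f^k_{ALG}$.

Requests to new pages occupy the same positions in all sequences of $\mathcal F_\ell$. At those positions a node has one child, of weight $1$. At any other position, in generation $v$ say, the requested page was last requested in a generation $v-j\le\ell-J$ with $1\le j\le J$. When generation $v$ begins, the number of such pages is at most
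\[
\sum_{j=1}^J\bigl(b-m_1-\dots-m_{j-1}\bigr)=J(b-a)+w.
\]
The prefix determines these pages and the contents of the memory, which holds at most $k$ of them. So the weights of the edges leaving the node add up to at most $V$. There are at most $a\ell$ such positions and $V\ge1$, whence $\sum_{\sigma\in\mathcal F_\ell}\theta^{f(\sigma)}\le V^{a\ell}$.

A deterministic algorithm reading at most $B$ bits acts on each sequence as one of $2^B$ algorithms without hints. For it the sum is at most $2^BV^{a\ell}$. By convexity, the average $\bar f$ of $f$ over $\mathcal F_\ell$ satisfies $\theta^{\bar f}\le2^BV^{a\ell}/N^{\ell-2J}$, that is,
\[
s\bar f\ge n\Gamma-B\ln2-2J\ln N.
\]
Take $B=rn+o(n)$ and average over the algorithm's random choices.
\end{proof}

\begin{theorem}
\label{thm:few}
There is an absolute constant $C$ with the following property. Let $2\le h\le k$ and
\[
r<\max\left\{\frac{h-1}{3k},\ \bigl(1-Ch^{-1/4}\bigr)\log_2\Bigl(1+\frac hk\Bigr)\right\}.
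\]
Then for every randomized online algorithm with hint rate $r$ there are arbitrarily long sequences with $f^h_{OPT}(\sigma)=0$ and $\E f^k_{ALG}(\sigma)=\Omega(|\sigma|)$. In particular, the algorithm has no finite zero-in $(h,k)$-competitive ratio.
\end{theorem}
\begin{proof}
As $s\to\infty$, $V$ tends to $k$. By Lemmas~\ref{lem:offline} and~\ref{lem:online}, it suffices to find parameters with $w=h-1$ and $r\ln2<\Gamma_\infty$, where $\Gamma_\infty=(\ln N-a\ln k)/b$.

For the first bound take $J=1$, $m_1=h-1$ and $b=3k$. Then $N=b!/(b-a)!\ge(2k)^a$, so $\Gamma_\infty\ge\frac{h-1}{3k}\ln2$.

For the second we may assume that $h$ is large, by the choice of $C$. Let $a=\lceil h^{3/4}\rceil$. There are $\binom{w-1}{a-1}$ ways of writing $w$ as an ordered sum of $a$ positive integers, and $w$ has fewer than $e^{3\sqrt w}$ partitions~\cite[Chapter~14]{Apostol}. A partition with $m_j$ parts equal to $j$ has $a!/\prod_jm_j!$ orderings. So some choice of $m_1,m_2,\dots$ with these values of $a$ and $w$ has
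\[
\frac{a!}{\prod_jm_j!}\cdot a!\ \ge\ a!\binom{w-1}{a-1}e^{-3\sqrt w}\ \ge\ \frac{(w-a)^a}{w}\,e^{-3\sqrt w}\ \ge\ h^ae^{-O(\sqrt h)}.
\]
Let $x=h/k$, $p=\frac x{1+x}\le\frac12$ and $b=\lceil a/p\rceil$. The binomial distribution with parameters $b$ and $p$ has mode $\lfloor(b+1)p\rfloor=a$ and mean less than $a+1$. By Markov's inequality at least half of its mass lies below $2(a+1)$. Hence the mass at $a$, which is $\binom bax^a/(1+x)^b$, is at least $\frac1{4(a+1)}$. Therefore
\[
b\,\Gamma_\infty\ \ge\ \ln\left(\binom bax^a\right)-O(\sqrt h)\ \ge\ b\ln(1+x)-O(\sqrt h),
\]
with absolute implied constants. Finally $b\ln(1+x)\ge bp\ge h^{3/4}$, so $\Gamma_\infty\ge(1-O(h^{-1/4}))\ln(1+x)$.
\end{proof}

Thus competitiveness takes $\Theta(h/k)$ bits per request for all $2\le h\le k$, and for large $h$ it takes essentially as many bits as matching the optimum. With twice the memory of the optimum the price is about $0.58$ bits per request. With ten times the memory it is about one bit every seven requests. The staggering of survivors matters: with $J=1$ we have $N\le b^a$ and so $\Gamma_\infty\le\frac h{ek}$, which for $k\gg h$ falls short by a factor $e$.

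\section{Size-oblivious hints}
\label{sec:oblivious}
The hints of Theorem~\ref{thm:enough} are written for one pair $(h,k)$. A cache-oblivious program~\cite{FLPR} does not know the size of the memory, and its hints may have to serve many sizes. We now let the hints say only that certain pages will never be used again. Call a page \emph{live} after request $t$ if it is requested both at or before $t$ and after $t$.

\begin{definition}
\label{def:filter}
An \emph{$(x,L)$-filter} for $\sigma$ is a sequence of sets $S_0=\emptyset$, $S_t\subseteq S_{t-1}\cup\{p_t\}$ such that, after every request $t$:
\begin{enumerate}
\item[(i)] every live page is in $S_t$;
\item[(ii)] for every $j$ with $L\le j\le|S_t|$, at least $xj$ of the $j$ most recently requested pages of $S_t$ are live.
\end{enumerate}
When \emph{filtered LRU} faults on request $t$ with a full memory, it evicts a page outside $S_{t-1}$ if it holds one, and the least recently used page otherwise.
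\end{definition}

Marking every last use gives a $(1,1)$-filter at one bit per request. Fewer bits suffice if some dead pages may go unreported:

\begin{lemma}
\label{lem:filter}
For $0<x<1$ and $r>\log_2(1+x)$ there are a constant $L$ and a deterministic online procedure with hint rate $r$ that produces an $(x,L)$-filter for every $\sigma$.
\end{lemma}
\begin{proof}
Choose $z\in(x,1)$ with $\log_2(1+z)<r$, and let $\beta=1-x/z$. Let $K$ be the set of all reuses, so that needed means live.

Consider first an \emph{informed} process, which knows which pages are live. It performs the updates of Section~\ref{sec:enough}. After update $t$, as long as (ii) fails for some $j$, it takes the least such $j$ and performs a \emph{purge} $(t,j)$. The purge takes the $j$ most recent pages of $S$ and discards $\lceil\beta j\rceil$ of them, uniformly at random and one at a time. Before each discard more than $(1-\beta)j=xj/z$ of these pages remain, and fewer than $xj$ are live. So Lemma~\ref{lem:blind} applies, and the process produces an $(x,L)$-filter with probability at least $(1+z)^{-n}$.

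The process uses its knowledge only to choose the list of purges. At most $n$ pages are inserted, so the values $j$ in the list add up to at most $n/\beta$, and its length $u$ is at most $U=n/(\beta L)$. The number of lists with these properties, and with non-decreasing times, is at most
\[
\sum_{u\le U}\binom{n+u}{u}\binom{\lfloor n/\beta\rfloor}{u}\le\left(\sum_{u\le U}\binom{\lfloor2n/\beta\rfloor}{u}\right)^2\le(2eL)^{2n/(\beta L)}.
\]
An online procedure can guess one such list uniformly at random and follow it, skipping impossible purges. Consider any run of the informed process. If the procedure guesses the list of that run, it reproduces the run with the same probability as the informed process does. So it succeeds with probability at least $(1+z)^{-n}(2eL)^{-2n/(\beta L)}$. This is at least $2^{-rn}$ if $L$ is a large enough constant, and Lemma~\ref{lem:cover} completes the proof.
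\end{proof}

The next lemma adapts the phase argument of~\cite{ST}, counting live pages only.

\begin{lemma}
\label{lem:lru}
With an $(x,L)$-filter, memory $k\ge L$, and $h<xk+1$, filtered LRU drops at most $\frac{xk}{xk-h+1}f^h_{OPT}(\sigma)$ reuses.
\end{lemma}
\begin{proof}
Order $S_t$ by recency, most recent first. The pages of $M_t\cap S_t$ always form an initial segment. Indeed, an eviction either removes a page outside $S_{t-1}$ or removes the last page of the segment; a request puts its page in memory and at the front; and deleting pages from the order preserves initial segments.

Call an eviction at time $t$ \emph{forced} if $M_{t-1}\subseteq S_{t-1}$. By (i), only forced evictions drop reuses. At a forced eviction $M_{t-1}$ consists of the $k$ most recent pages of $S_{t-1}$, so by (ii) it contains at least $xk$ live pages.

Let $t_1$ be the time of the first forced eviction. Let $t_{q+1}$ be the time of the first forced eviction after $t_q$ whose victim was last requested at or after $t_q$. Let $R_q$ be the set of pending reuses of the live pages in $M_{t_q-1}$. Then $|R_q|\ge xk$, and each $(i,j)\in R_q$ has $i<t_q<j$, because $p_{t_q}\notin M_{t_q-1}$.

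The victim at $t_{q+1}$ is the least recently used page, so every $(i,j)\in R_{q+1}$ has $i\ge t_q$. Hence the sets $R_q$ are disjoint. Now consider a reuse dropped by an eviction at time $t$, and the last $t_q\le t$. Its page was last requested before $t_q$ and has been in memory since, so the reuse is in $R_q$. Filtered LRU thus drops at most $\sum_q|R_q|$ reuses. By~\eqref{eqn:feasible}, OPT drops at least
\[
\sum_q\bigl(|R_q|-h+1\bigr)\ge\Bigl(1-\frac{h-1}{xk}\Bigr)\sum_q|R_q|.\qedhere
\]
\end{proof}

Since a filter does not depend on $h$ or $k$, the two lemmas give:

\begin{theorem}
\label{thm:oblivious}
Let $0<x<1$ and $r>\log_2(1+x)$. There is a constant $L$ such that, with hints of rate $r$ that depend only on $\sigma$, $x$ and $r$, filtered LRU satisfies
\[
f^k_{ALG}(\sigma)\le\frac{xk}{xk-h+1}\,f^h_{OPT}(\sigma)
\qquad\text{for all $\sigma$, all $k\ge L$ and all $h<xk+1$.}
\]
\end{theorem}

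In other words, at a hint rate $0<r\le1$ a large zero-in memory of $k$ pages enjoys the Sleator-Tarjan guarantee of a memory of almost $(2^r-1)k$ pages. By Theorem~\ref{thm:few} the fraction $2^r-1$ cannot be increased, even with a different algorithm and with hints written for one memory size.

\section{Tight bounds below the threshold}
\label{sec:below}
Below the threshold an online algorithm incurs linearly many extra faults. This section finds the constant. Let
\[
\Delta_r(h,k)=\inf_{ALG}\ \limsup_{n\to\infty}\ \max_{|\sigma|=n}\frac{\E f^k_{ALG}(\sigma)-f^h_{OPT}(\sigma)}{n},
\]
where ALG ranges over randomized online algorithms with hint rate $r$. For $0<x\le1$ and $s>0$ write $\theta=e^{-s}$ and $y=\frac{x\theta}{1-\theta}$, and define
\begin{equation}
\label{eqn:curve}
\Lambda(s)=\frac{x+(1-\theta)\theta^{y}}{1-\theta+x\theta},\qquad
D_x(r)=\sup_{s>0}\frac{\ln\Lambda(s)-r\ln2}{s},\qquad
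\gamma=1-\frac{1-e^{-x}}{x}.
\end{equation}
We have $\Lambda-1=\frac{(1-\theta)(\theta^y-1+x)}{1-\theta+x\theta}$ and $\theta^y=e^{-xs/(e^s-1)}\in(e^{-x},1)$. It follows that $1<\Lambda<1+x$, that $\Lambda\to1+x$ as $s\to\infty$, and that $(\ln\Lambda)/s\to\gamma$ as $s\to0$. So $D_x$ is finite, non-negative and convex, and it vanishes exactly for $r\ge\log_2(1+x)$.

\begin{theorem}
\label{thm:curve}
Fix $r\ge0$ and $0<x\le1$. If $k\to\infty$ and $h/k\to x$, then $\Delta_r(h,k)\to D_x(r)$. The lower bound holds on sequences with $f^h_{OPT}=0$. For $r>0$ the upper bound is achieved by deterministic algorithms. For $r=0$ it is achieved by randomized algorithms without hints, and $D_x(0)=\gamma$.
\end{theorem}

We prove the lower bound first. We then describe an algorithm, and analyse it without and with hints.

\begin{proof}[Proof of the lower bound]
Fix $s>0$. By Lemmas~\ref{lem:offline} and~\ref{lem:online}, it suffices to choose parameters with $w\le h-1$ for which $\Gamma$ comes arbitrarily close to $\ln\Lambda(s)$. Let
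\[
c=s(1+y),\qquad\xi=e^{-c}=\theta^{1+y},\qquad\alpha=\frac{y(1-\xi)}{y+\xi}\in(0,1).
\]
The probability density $\psi(u)=ce^{-cu}/(1-\xi)$ on $[0,1]$ has mean $\mu=\frac1c-\frac\xi{1-\xi}$ and differential entropy $\ln\frac{1-\xi}c+c\mu$. For fixed $J$, let $q_j$ be its mass on $[\frac{j-1}J,\frac jJ]$, and let $\mu_J=\sum_jjq_j/J$. Take
\[
m_j=\left\lfloor\frac{q_j(h-1)}{J\mu_J}\right\rfloor,\qquad b=\lceil a/\alpha\rceil.
\]
Then $w\le h-1$, and as $k\to\infty$ both $w$ and $xk$ are asymptotic to $aJ\mu_J$. Write $H$ for entropy in nats, and $H(\alpha)$ for binary entropy. Stirling's formula and the identity $\frac{1-\theta}x=\frac\theta y$ give
\[
\ln N=bH(\alpha)+aH(q)+a(\ln a-1)+o(b),\qquad
\frac V{aJ}\to\theta\left(\frac{1+y}y\,\mu_J+\frac{1-\alpha}\alpha\right).
\]
Now let $J\to\infty$. Then $\mu_J\to\mu$, and $H(q)-\ln J$ tends to the differential entropy of $\psi$. Since $\frac{1-\alpha}\alpha=\frac{1+y}y\cdot\frac\xi{1-\xi}$, the limit of $V/(aJ)$ tends to $\frac{\theta(1+y)}{yc}$. So the iterated limit of $\Gamma$ is
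\[
H(\alpha)+\alpha\ln\frac{y(1-\xi)}{\theta(1+y)}-\frac{\alpha c\,\xi}{1-\xi}.
\]
From $\Lambda=\frac{y+\xi}{\theta(1+y)}$ we get
\[
\frac{y(1-\xi)}{\theta(1+y)}=\alpha\Lambda,\qquad
1-\alpha=\frac{\theta^y}\Lambda,\qquad
\frac{\alpha c\,\xi}{1-\xi}=sy(1-\alpha).
\]
The limit is therefore $-\alpha\ln\alpha+(1-\alpha)(sy+\ln\Lambda)+\alpha\ln(\alpha\Lambda)-sy(1-\alpha)=\ln\Lambda$.
\end{proof}

In the rest of the section, $o(1)$ denotes quantities that vanish as $k\to\infty$ with $h/k\to x$, uniformly in $n$ and $\sigma$.

The algorithm gives each request $i$ a \emph{lease} $T_i\in[0,1]$, measured on a virtual clock. Let $g=\lceil k^{2/3}\rceil$ and $k'=k-g$. Cut $\sigma$ into blocks of $g$ requests, the last possibly shorter, and let $v(i)$ be the block of request $i$. Between blocks $v$ and $v+1$ lies \emph{checkpoint} $v$, where the clock advances by $\delta_v\in[0,1]$. During block $v$ the clock reads $\tau_v=\delta_1+\dots+\delta_{v-1}$.

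Request $i$ is \emph{current} at checkpoint $v$ if it is the latest request to its page so far. It is \emph{valid} there if also $T_i>\tau_{v+1}-\tau_{v(i)}$. Let $X_v$ be the number of valid requests. At checkpoint $v$ the algorithm evicts the pages whose current request is not valid. If more than $k'$ pages remain, it evicts the least recently used ones until $k'$ are left. There are at most $(X_v-k')^+$ of these \emph{overflow} evictions. No evictions are needed within a block.

For the analysis, let $K$ be the set of reuses kept by OPT, each identified with its first request. For $(i,j)\in K$ let $d_i=\tau_{v(j)}-\tau_{v(i)}$, and let $Y$ be the number of $i\in K$ with $T_i\le d_i$. Every other reuse in $K$ is kept unless an overflow eviction drops it, so
\begin{equation}
\label{eqn:excess}
f^k_{ALG}(\sigma)-f^h_{OPT}(\sigma)\le Y+\sum_v(X_v-k')^+.
\end{equation}
We charge each request for the memory it uses, and credit it for the memory OPT spends on it. With $[\cdot]$ denoting an indicator, let
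\[
\phi(T,d)=[T\le d]+x\min(T,d)-d,\qquad
\phi_i=\begin{cases}\phi(T_i,d_i)&\text{if }i\in K,\\ xT_i&\text{otherwise.}\end{cases}
\]
Suppose the leases are independent random variables. Call a fixed, non-random clock \emph{balanced} if $\E X_v\le k'$ for all $v$, with equality whenever $\delta_v>0$.

\begin{lemma}
\label{lem:balanced}
With independent leases and a balanced clock, $\E Y\le\sum_i\E\phi_i+o(1)n$ and $\E\sum_v(X_v-k')^+\le k^{-1/6}n$.
\end{lemma}
\begin{proof}
The advances at the checkpoints where request $i$ is valid add up to at most $T_i$, and also to at most $d_i$ if $i\in K$. Hence
\[
\sum_v\delta_vX_v\le\sum_{i\in K}\min(T_i,d_i)+\sum_{i\notin K}T_i\le n.
\]
At most $h$ reuses of $K$ cross any checkpoint, so $\sum_{i\in K}d_i\le h\Theta$, where $\Theta=\sum_v\delta_v$. Together these give $Y\le\sum_i\phi_i+h\Theta-x\sum_v\delta_vX_v$. By balance $\E\sum_v\delta_vX_v=k'\Theta$, and in particular $\Theta\le n/k'$. So $\E Y\le\sum_i\E\phi_i+(h/k'-x)^+n$, which is the first claim.

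Each $X_v$ is a sum of independent indicators with mean at most $k'$, so $\E(X_v-k')^+\le\sqrt{\operatorname{Var}X_v}\le\sqrt k$. There are at most $n/g$ checkpoints.
\end{proof}

We next choose lease distributions under which no value of $d_i$ is better for the adversary than $d_i=0$.

\begin{lemma}
\label{lem:leases}
There are distributions $Q_s$ on $[0,1]$, for $s\ge0$, such that for all $d\ge0$:
\begin{align*}
&\E\,\phi(T,d)\le\gamma\ \text{ and }\ \E\,xT=\gamma &&\text{if }T\sim Q_0;\\
&\E\,e^{-s\phi(T,d)}\ge1/\Lambda(s)\ \text{ and }\ \E\,e^{-sxT}=1/\Lambda(s) &&\text{if }T\sim Q_s,\ s>0.
\end{align*}
Each $Q_s$ consists of an atom at $0$ and a density. The mass of the atom is continuous in $s>0$, and the density at $u$ is jointly continuous in $(s,u)\in(0,\infty)\times[0,1]$.
\end{lemma}
\begin{proof}
We specify $G(u)=\Pr[T>u]$ for $u\in[0,1]$; the continuity claims will be evident.

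For $s=0$ let $G(u)=(1-e^{-x(1-u)})/x$, which decreases from $1-\gamma\le1$ to $0$. For $d\in[0,1]$ we have $\E\phi(T,d)=1-G(d)+x\int_0^dG-d$. This has derivative $0$ and equals $\gamma$ at $d=0$.

For $s>0$ let
\[
G(u)=\frac{\theta^{(1-x)u}\bigl(1-\theta^{(1+y)(1-u)}\bigr)}{x+(1-\theta)\theta^y}
=\frac{\theta^{(1-x)u}-\theta^{1+y}\,\theta^{-(x+y)u}}{x+(1-\theta)\theta^y}.
\]
The first form shows that $G$ is non-increasing and that $G(1)=0$. Substitution gives $\theta+(1-\theta)G(0)=1/\Lambda<1$, so $G(0)<1$. For $d\in[0,1]$ let
\[
F(d)=\E\,\theta^{\phi(T,d)+d}=\theta^{xd}G(d)+\theta\,\E\bigl(\theta^{xT}[T\le d]\bigr).
\]
Then $F(0)=1/\Lambda$ and $F'(d)=\theta^{xd}\bigl((1-\theta)G'(d)-sxG(d)\bigr)$. The operator $(1-\theta)\frac{\mathrm d}{\mathrm du}-sx$ annihilates $\theta^{-(x+y)u}$, because $(1-\theta)(x+y)=x$. It multiplies $\theta^{(1-x)u}$ by $-s(1-\theta+x\theta)$. So $F'(d)=-s\theta^d/\Lambda$ and $F(d)=\theta^d/\Lambda$, that is, $\E e^{-s\phi(T,d)}=1/\Lambda$.

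In both cases the remaining claims follow because $\phi(T,1)=xT$, and $\phi(T,d)\le xT$ for $d\ge1$.
\end{proof}

\begin{proof}[Proof of the upper bound for $r=0$]
Draw the leases independently from $Q_0$. At checkpoint $v$, take the least $\delta_v$ for which $\E X_v\le k'$. This expectation depends only on $\delta_v$ and on the requests seen so far, not on the leases actually drawn. It is continuous in $\delta_v$ and vanishes at $\delta_v=1$. So the clock is well defined, computable online, and balanced.

By~\eqref{eqn:excess} and Lemmas~\ref{lem:balanced} and~\ref{lem:leases}, the algorithm drops at most $(\gamma+o(1))n$ more reuses than OPT in expectation. The lower bound now gives $D_x(0)\le\gamma$, and letting $s\to0$ in~\eqref{eqn:curve} gives $D_x(0)\ge\gamma$.
\end{proof}

With hints, the leases can be biased in favour of the reuses that OPT keeps. The right bias depends on the clock, and the balanced clock depends on the bias, so we obtain both from a fixed point.

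\begin{proof}[Proof of the upper bound for $r>0$]
Fix $\eta\in(0,\frac12)$ and let $r'=(1-2\eta)r$. Choose $s_0>0$ with $\ln\Lambda(s_0)<r'\ln2$, and $s_1>\max(s_0,1/\eta)$. Fix $\sigma$, of length $n$.

\emph{Biasing the leases.} Given a clock and $s\in[s_0,s_1]$, let $P_i$ have density $e^{-s\phi_i}/C_i$ with respect to $Q_s$. By Lemma~\ref{lem:leases}, the normalizing constant satisfies $C_i\ge1/\Lambda(s)$. Let $P=\prod_iP_i$. Its relative entropy $I$ with respect to $Q_s^n$, in nats, is
\begin{equation}
\label{eqn:kl}
I=-s\sum_i\E_P\phi_i-\sum_i\ln C_i\le n\ln\Lambda(s)-s\sum_i\E_P\phi_i.
\end{equation}

\emph{Choosing the clock and $s$.} The quantities $I$ and $\E_PX_v$ are continuous in $s$ and the $\delta_v$. The atom at $0$ causes no discontinuity, since it belongs to the event $T\le d$ for every $d\ge0$. Consider the map
\[
\delta_v\mapsto\delta_v+\E_PX_v-k',\qquad s\mapsto s+nr'\ln2-I,
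\]
with the new values clipped to $[0,1]$ and $[s_0,s_1]$ respectively. By Brouwer's theorem it has a fixed point, which we use from now on.

If $\E_PX_v>k'$ then $\delta_v=1$; but then $X_v=0$, a contradiction. If $\E_PX_v<k'$ then $\delta_v=0$. So the clock is balanced under $P$, and Lemma~\ref{lem:balanced} and~\eqref{eqn:kl} give
\begin{equation}
\label{eqn:lagrange}
I+s\,\E_PY\le\bigl(\ln\Lambda(s)+o(1)\bigr)n.
\end{equation}
If $I>nr'\ln2$ then $s=s_0$, which contradicts~\eqref{eqn:lagrange} for large $k$. If $I=nr'\ln2$, then~\eqref{eqn:lagrange} gives $\E_PY\le(D_x(r')+o(1))n$. If $I<nr'\ln2$ then $s=s_1$, and~\eqref{eqn:lagrange} gives $\E_PY\le(\eta+o(1))n$, since $I\ge0$ and $\Lambda<2$. So for large $k$
\begin{equation}
\label{eqn:both}
I\le nr'\ln2\qquad\text{and}\qquad\E_PY\le(D_x(r')+2\eta)n.
\end{equation}

\emph{Rounding.} Run the algorithm with the test $\lfloor kT_i\rfloor>\lfloor k\tau_{v+1}\rfloor-\lfloor k\tau_{v(i)}\rfloor$ in place of validity. A current request that passes the test is valid, and one with $T_i>\tau_{v+1}-\tau_{v(i)}+2/k$ passes it. So~\eqref{eqn:excess} remains true if we add to its right-hand side the number $Y'$ of $i\in K$ with $d_i<T_i\le d_i+2/k$.

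As $T_i$ varies, $\phi_i$ ranges over an interval of length at most $2$, so $P_i\le e^{2s_1}Q_s$. The densities of the $Q_s$ are uniformly bounded for $s\in[s_0,s_1]$, so $\E_PY'=o(1)n$. Apply Chebyshev's inequality to $Y$, a sum of independent indicators, and Markov's inequality to $Y'+\sum_v(X_v-k')^+$. For large $k$ and $n$, the event
\[
\mathcal E:\qquad f^k_{ALG}(\sigma)-f^h_{OPT}(\sigma)\le(D_x(r')+4\eta)n
\]
then has $P(\mathcal E)\ge1-\eta$. The data processing inequality gives $I\ge P(\mathcal E)\ln(1/Q_s^n(\mathcal E))-\ln2$. By~\eqref{eqn:both},
\[
Q_s^n(\mathcal E)\ge2^{-(nr'+1)/(1-\eta)}.
\]

\emph{Guessing.} The clock and $s$ depend on $\sigma$, and we now remove this dependence. Let a randomized procedure guess each rounded advance $\lfloor k\tau_{v+1}\rfloor-\lfloor k\tau_v\rfloor$ uniformly in $\{0,\dots,k\}$. Let it draw the string of rounded leases, in $\{0,\dots,k\}^n$, by choosing a vector of symbol frequencies uniformly, and then a string with those frequencies uniformly.

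There are at most $(n+1)^{k+1}$ frequency vectors, and under $Q_s^n$ strings with the same frequencies are equally likely. So, whatever $s$ is, the procedure draws each string with at least $(n+1)^{-k-1}$ times its probability under $Q_s^n$. The rounded clock and leases determine the run of the algorithm. The procedure therefore achieves $\mathcal E$ on every $\sigma$ with probability at least
\[
(k+1)^{-n/g}\,(n+1)^{-k-1}\,2^{-(nr'+1)/(1-\eta)}.
\]
Lemma~\ref{lem:cover} turns it into a deterministic algorithm with hint rate $\frac{r'}{1-\eta}+\frac{\log_2(k+1)}g$, which is less than $r$ for large $k$. Finally let $\eta\to0$; being convex, $D_x$ is continuous at $r>0$.
\end{proof}

Under a Full-Cost analysis, $n$ requests with zero-in cost $c$ are charged $\epsilon n+(1-\epsilon)c$. OPT always pays at least $\epsilon n$, and it pays exactly $\epsilon n$ on the sequences of the lower bound. Theorem~\ref{thm:curve} therefore yields:

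\begin{corollary}
\label{cor:fullcost}
Fix $0<\epsilon<1$, $r\ge0$ and $0<x\le1$. As $k\to\infty$ with $h/k\to x$, the optimal zero-in Full-Cost $(h,k)$-competitive ratio of randomized algorithms with hint rate $r$, against an oblivious adversary, tends to $1+\frac{1-\epsilon}\epsilon D_x(r)$. Without hints it tends to
\[
1+\frac{1-\epsilon}\epsilon\left(1-\frac{1-e^{-x}}x\right).
\]
\end{corollary}

The deterministic ratio of~\cite{PS} tends to $1+\frac{1-\epsilon}\epsilon x$. Since $\gamma/x=\int_0^1(1-u)e^{-xu}\,\mathrm du$, randomization alone divides the overhead by a factor that grows from $2$, as $x\to0$, to $e$ at $x=1$.

\section{Conclusions}
\label{sec:end}
Once cold misses are discounted, competitive paging requires a steady flow of information from the program. For large $h$ the required rate is essentially $\log_2(1+h/k)$ bits per request. Extra memory makes this rate as small as one likes but never zero, which gives a quantitative form to the impossibility result of~\cite{PS}. Below this rate, the number of extra faults for large memories of comparable size is given by~\eqref{eqn:curve}.

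Theorem~\ref{thm:oblivious} also bears on the objection of~\cite{PS} to the Ideal Cache model. At any positive hint rate, one string of discard hints keeps filtered LRU within a factor $2$ of the zero-in ideal cache at all sufficiently large sizes, with resource augmentation close to $2/(2^r-1)$ for $r\le1$. These hints do depend on the page size.

Three questions remain. Our hints are obtained by exhaustive search with knowledge of the whole sequence, and we do not know whether the same rates can be reached with efficient encoding and decoding. For small fixed $h$ we determine the threshold only up to a constant factor. Finally, Theorem~\ref{thm:oblivious} is optimal in the range of ratios $h/k$ that it covers, but we have not shown that its competitive ratio within that range is the best possible for size-oblivious hints.

\end{document}
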